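\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbf{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rid}{\mathcal{R}_\Sigma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Euler equation for the average distance functional]
{A short proof of the Euler equation for the average distance functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of the first variation formula of Buttazzo,
Mainini and Stepanov for the average distance functional, under the original
hypotheses. One inequality between squared distances gives both the almost
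everywhere uniqueness of the nearest point and the derivative of the distance.
No result on the distance function is quoted.
\end{abstract}

\maketitle

\textbf{AMS Subject Classification:} 49Q10, 49K10 (primary); 49Q20, 28A75
(secondary)

\textbf{Keywords:} average distance functional, first variation, ridge set

\section{Introduction}

Given a number $\lambda>0$ and a finite nonnegative Borel measure $\mu$ of
compact support in $\R^n$, the average distance problem asks for a nonempty
closed connected set $\Sigma\subset\R^n$ minimizing
\begin{equation}\label{functional}
\F(\Sigma):=\int_{\R^n}\dist(x,\Sigma)\,d\mu(x)+\lambda\HH^1(\Sigma).
\end{equation}
If $\Sigma$ is thought of as a network serving a population $\mu$, the two
terms are the costs of reaching it and of building it. The problem originates
in Buttazzo, Oudet, Stepanov (2002) and is surveyed in Lemenant (2011).

The derivative of~\eqref{functional} along the flow of a smooth vector field,
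and hence the Euler equation for minimizers, was found in Theorem~2.2 of
Buttazzo, Mainini, Stepanov (2009), for measures $\mu$ vanishing on sets of
finite $\HH^{n-1}$ measure. The aim of this note is a simpler proof of that
theorem.

The obstacle to differentiating under the integral is the ridge set, formed by
the points with several nearest points in $\Sigma$. As $\mu$ may be singular,
Rademacher's theorem does not dispose of it. The original proof identifies the
ridge set with the singular set of the distance function, and appeals to the
semiconcavity of that function and to a rectifiability theorem (Mantegazza,
Mennucci, 2003). This is done for $\Sigma$ and for a sequence of its
deformations, after which the difference quotients are estimated from above
and from below as in Ambrosio, Mantegazza (1998). Later, the variation of the
integral term was computed for more general measures and perturbations by
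means of measurable selections and disintegration (Theorem~4.8 of Kobayashi,
Hayase, Kim, 2024, Proposition~2.9 of O'Brien, Kobayashi, Kim, 2025; see also
the one-sided estimate in Proposition~2.8 of O'Brien, 2026). To recover the
theorem from these works for a set $\Sigma$ which is not a minimizer, one still
has to know that the ridge set has $\sigma$-finite $\HH^{n-1}$ measure. This
fact is due to Erd\H{o}s (1946); a proof through convex functions is in
Haj{\l}asz (2020).

Here we observe that no separate theory of the ridge set is needed. If one
squares the distances and lets the point move together with the set, the
comparison which gives the derivative also shows that the ridge set is
negligible, and it computes $\nabla\dist$ as well. Semiconcavity, the structure
of singular sets, the ridge sets of the deformed networks, measurable
selections and disintegration all drop out of the argument.

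The individual devices are classical. Testing each of two minimum problems with
a solution of the other is the argument of the envelope theorem (Danskin,
1966), and it is also used in the original proof. The change of variable
$x+p\mapsto x$ in Step~1 below comes from Minty (1962), and its use to measure
the set where a monotone map is multivalued follows Alberti, Ambrosio (1999);
see also Zaj\'{\i}\v{c}ek (1978). What we need of these ideas is proved in
full.

\section{The Euler equation by comparison of nearest points}

Throughout, $\Sigma$ is a nonempty closed connected set with
$\HH^1(\Sigma)<\infty$. These are exactly the sets on which $\F$ is finite, so
they include all minimizers. They are compact, because the diameter of a
connected set does not exceed its length. Let $P(x)$ be the set of points of
$\Sigma$ nearest to $x$. The \emph{ridge set} $\Rid$ consists of those $x$ for
which $P(x)$ is not a singleton, and for the other $x$ we write
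$P(x)=\{\pi^\Sigma(x)\}$.

For $X\in C_0^\infty(\R^n;\R^n)$, consider a one parameter group of
diffeomorphisms with $\phi_\eps(y)=y+\eps X(y)+o(\eps)$, and put
$\Sigma_\eps:=\phi_\eps(\Sigma)$. By the group law
$\partial_\eps\phi_\eps=X\circ\phi_\eps$, so $\phi_\eps$ is the flow of $X$ and
is smooth in $(\eps,y)$. Thus $|\phi_\eps(y)-y|\le|\eps|\,\|X\|_\infty$ and,
uniformly in $y\in\Sigma$,
\begin{equation}\label{flow}
\phi_\eps(y)=y+\eps X(y)+O(\eps^2),\qquad
D\phi_\eps(y)=I+\eps DX(y)+O(\eps^2).
\end{equation}

Two textbook facts are used, for the length term only. First, a compact
connected set of finite length is countably $\HH^1$-rectifiable (Section~4.4 of
Ambrosio, Tilli, 2004), so that $\Sigma$ has an approximate unit tangent $\tau$
at $\HH^1$-a.e.\ point. This is already needed to define its generalized mean
curvature,
\[
\la H_\Sigma,X\ra:=-\int_\Sigma\Div^\Sigma X\,d\HH^1,
\qquad \Div^\Sigma X:=\la\tau,DX\,\tau\ra .
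\]
Second, for the diffeomorphism $\phi_\eps$ the area formula (Theorem~2.91 of
Ambrosio, Fusco, Pallara, 2000) reads
\begin{equation}\label{area}
\HH^1(\Sigma_\eps)=\int_\Sigma|D\phi_\eps\,\tau|\,d\HH^1 .
\end{equation}

\begin{theorem}[Buttazzo, Mainini, Stepanov]\label{euler}
Suppose that $\mu$ vanishes on every set of finite $\HH^{n-1}$ measure. Then,
for every $X\in C_0^\infty(\R^n;\R^n)$, the function
$\eps\mapsto\F(\Sigma_\eps)$ is differentiable at $0$, and
\begin{equation}\label{variation}
\begin{split}
\frac{d}{d\eps}\F(\Sigma_\eps)\Big|_{\eps=0}
&=\int_{\R^n}\Big\la X(\pi^\Sigma(x)),
\frac{\pi^\Sigma(x)-x}{|\pi^\Sigma(x)-x|}\Big\ra\,d\mu
-\lambda\la H_\Sigma,X\ra\\
&=-\int_{\R^n}\big\la X(\pi^\Sigma(x)),\nabla\dist(x,\Sigma)\big\ra\,d\mu
-\lambda\la H_\Sigma,X\ra .
\end{split}
\end{equation}
Consequently every minimizer $\Sigma$ of $\F$ satisfies, for all such $X$,
\begin{equation}\label{equation}
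\int_{\R^n}\Big\la X(\pi^\Sigma(x)),
\frac{\pi^\Sigma(x)-x}{|\pi^\Sigma(x)-x|}\Big\ra\,d\mu
=\lambda\la H_\Sigma,X\ra .
\end{equation}
\end{theorem}

The minus sign before the second integral in~\eqref{variation} corrects a
misprint in the original statement; see Section~\ref{examples}.

\begin{proof}
Given $x,z\in\R^n$ and $\eps\in\R$, take any $p\in P(x)$ and any $q\in\Sigma$
such that $\phi_\eps(q)$ is a point of $\Sigma_\eps$ nearest to $z$. Set
\[
G(y):=|\phi_\eps(y)-z|^2-|y-x|^2 .
\]
Since $\dist(x,\Sigma)=|p-x|\le|q-x|$ and
$\dist(z,\Sigma_\eps)=|\phi_\eps(q)-z|\le|\phi_\eps(p)-z|$, we have
\begin{equation}\label{key}
G(q)\ \le\ \dist(z,\Sigma_\eps)^2-\dist(x,\Sigma)^2\ \le\ G(p).
\end{equation}

\smallskip
\emph{Step 1: $\mu(\Rid)=0$.}
For $\eps=0$ the inequality $G(q)\le G(p)$ says that
\[
\la q-p,z-x\ra\ge0\qquad\text{for all } p\in P(x),\ q\in P(z).
\]
Being affine in $p$ and in $q$, it remains true when these range over the
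convex hulls $K(x)$, $K(z)$ of $P(x)$, $P(z)$. Expanding the square, we get
\[
|(z+q)-(x+p)|^2\ge|z-x|^2\qquad\text{for all } p\in K(x),\ q\in K(z).
\]
Hence $J(x+p):=x$, for $p\in K(x)$, is a well defined $1$-Lipschitz map on the
set $A:=\bigcup_{x}(x+K(x))$. If $x\in\Rid$, then $x+K(x)$ contains a
nondegenerate segment, and so a point with a rational coordinate. Therefore
\[
\Rid\subset\bigcup_{i=1}^n\ \bigcup_{r\in\Q}\ \bigcup_{m\in\N}
J\big(\{w\in A:\ w_i=r,\ |w|\le m\}\big).
\]
Each set in this countable union is a $1$-Lipschitz image of a bounded subset
of a hyperplane. It thus has finite $\HH^{n-1}$ measure, and is
$\mu$-negligible.

\smallskip
\emph{Step 2: the derivative of the distance.}
Fix $x\notin\Sigma\cup\Rid$, so that $p=\pi^\Sigma(x)\ne x$, and let
$\delta:=|\eps|+|z-x|\to0$. As $|\phi_\eps(q)-z|\le|\phi_\eps(p)-z|$, every
cluster point of $q$ lies in $P(x)=\{p\}$. By compactness $q\to p$, however $q$
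is chosen. Now~\eqref{flow} gives, uniformly in $y\in\Sigma$,
\[
G(y)=2\la y-x,\ \eps X(y)-(z-x)\ra+O(\delta^2).
\]
So both ends of~\eqref{key} equal $2\la p-x,\,\eps X(p)-(z-x)\ra+o(\delta)$.
Taking the square root, we obtain
\begin{equation}\label{expansion}
\dist(z,\Sigma_\eps)=\dist(x,\Sigma)
+\Big\la\frac{p-x}{|p-x|},\ \eps X(p)-(z-x)\Big\ra+o(\delta).
\end{equation}
With $z=x$, this shows that the derivative of $\dist(x,\Sigma_\eps)$ at
$\eps=0$ is the first integrand in~\eqref{variation}. With $\eps=0$, it shows
that $\nabla\dist(x,\Sigma)=(x-p)/|x-p|$, so the two integrands agree.

\smallskip
\emph{Step 3: integration.}
Let $n\ge2$ (for $n=1$ see Remark~\ref{line}). Then
$\HH^{n-1}(\Sigma)<\infty$, so $\mu(\Sigma\cup\Rid)=0$ and Step~2 applies to
$\mu$-a.e.\ $x$. Since
\[
|\dist(x,\Sigma_\eps)-\dist(x,\Sigma)|\le|\eps|\,\|X\|_\infty ,
\]
dominated convergence allows us to differentiate the first term of
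$\F(\Sigma_\eps)$ under the integral sign. For the second term, \eqref{flow}
gives $|D\phi_\eps\,\tau|=1+\eps\la\tau,DX\,\tau\ra+O(\eps^2)$ uniformly, so
by~\eqref{area}
\[
\HH^1(\Sigma_\eps)=\HH^1(\Sigma)-\eps\la H_\Sigma,X\ra+O(\eps^2).
\]
This proves~\eqref{variation}. Finally, all the sets $\Sigma_\eps$ are closed
and connected. If $\Sigma$ is a minimizer, the derivative must therefore
vanish, which is~\eqref{equation}.
\end{proof}

\begin{remark}\label{line}
For $n=1$ the set $\Sigma$ is an interval and may carry mass. The integrands
are then to be read as $0$ on $\Sigma$, and Step~3 goes through: the endpoints
are $\mu$-negligible, and at an interior point $x$ one has
$\dist(x,\Sigma_\eps)=0$ for all small $\eps$.
\end{remark}

\begin{remark}
No question of measurability arises. The sets in Step~1 are contained in Borel
sets of the same $\HH^{n-1}$ measure. The point $q$ is chosen for one $x$ at a
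time and is never integrated. The integrand in~\eqref{variation} is the
$\mu$-a.e.\ limit of difference quotients which are continuous in $x$.
\end{remark}

\section{Examples concerning the sign and the ridge set}\label{examples}

In both examples $X$ equals the first coordinate vector $\mathbf{e}_1$ near
$\Sigma$. Thus $\Sigma_\eps=\Sigma+\eps\mathbf{e}_1$ for small $\eps$, and the
length does not change.

To check the sign in~\eqref{variation}, let $\Sigma=\{0\}$ and let $\mu$ be
Lebesgue measure on the unit ball centered at $2\mathbf{e}_1$. Then
$\F(\Sigma_\eps)=\int|x-\eps\mathbf{e}_1|\,d\mu$ has derivative
$-\int x_1/|x|\,d\mu<0$ at $\eps=0$, whereas
$\la X(0),\nabla\dist(x,\Sigma)\ra=x_1/|x|$ is positive on the support of
$\mu$. So the minus sign is necessary. The first line of~\eqref{variation} and
equation~\eqref{equation} are as in the original statement.

To see that $\mu(\Sigma)=0$ cannot replace the conclusion of Step~1, let
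$\Sigma$ be the unit circle in $\R^2$ and let $\mu$ be the unit mass at its
center. Then $\F(\Sigma_\eps)=1-|\eps|+2\pi\lambda$ for small $\eps$, and there
is no derivative at $0$.

\end{document}
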